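# Exact Convex Relaxations for Persistent Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-time periodic trajectories of an agent that must drive a target's uncertainty to zero whenever it visits that target. Hall, Beaver, Cassandras and Andersson gave an exact but nonconvex relaxation of a single visit, in the plane and with quadratic sensing. We give exact convex relaxations of the entire cycle, in any dimension. If each target is visited once and the reciprocal of each sensing function is convex, then the optimal period is the unique fixed point of the value of a convex program, and every locally optimal cycle is globally optimal. Neither hypothesis can be dropped. For arbitrary visiting sequences and monotone sensing functions, the problem is convex once one scalar per visit is fixed. We also determine when a steady state exists and, for quadratic sensing, prove uniqueness, regularity and a second-order discretization bound.

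## I. Introduction

Mobile sensors are used to observe environments that keep changing, such as oceans [1] and forest fires [2]. Information about a location becomes stale once the sensor leaves it, so the sensor has to return indefinitely. Planning this motion is the Persistent Monitoring (PM) problem [3].

Most approaches in the plane restrict the motion of the agent. One may optimize over a parametric family of curves [4], or fix the path and optimize only the speed [5]. One may also shrink the sensing range to zero and work on a graph, where steady states can be computed explicitly [6]. Each restriction gives up part of the trade-off between passing close to a target and keeping the tour short.

The closest work to ours is that of Hall, Beaver, Cassandras and Andersson [7], who split a cycle into local Optimal Control Problems (OCPs). Their main result [7, Thm. 2] replaces the hybrid OCP of one visit by a smooth one, for given entrance and departure points and a given initial uncertainty. The smooth problem is nonconvex, and the visits are coupled by gradient descent without an optimality guarantee. The authors leave the existence of a steady state open. They conjecture that optimal cycles are smooth outside two exceptional cases, and that the coupling problem is convex. Their later paper [8] treats a Kalman filter model, again by local optimization.

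Several of our tools come from neighboring subjects. Shortest tours of an ordered list of convex bodies can be found by conic programming [9]. Normalizing time is a standard way to convexify speed bounds; see, e.g., [10]. For a vehicle serving a single radio user, optimal paths have been described as equilibria of a rope [11], which is close to our use of the maximum principle. Our main change of variables is adapted from the proof of the one-dimensional Borell–Brascamp–Lieb inequality [12], [13].

We extend the exact relaxation of [7] from one visit to the whole periodic problem, and we make it convex. Specifically, we contribute

1. Thm. 3, our main result, an exact convex relaxation of the cycle when each target is visited once, and Prop. 2, which shows that its hypotheses cannot be dropped;
2. Thms. 1 and 2, which apply to all visiting sequences and give an exact bilevel scheme with a convex lower level and a convex form of the local OCP of [7];
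3. Prop. 1, a necessary and sufficient condition for a steady state; and
4. Thms. 4 and 5, which describe and compute the optimal cycle for quadratic sensing.

Thms. 3 and 4 establish the convexity and smoothness anticipated in [7] for the periodic problem itself. They are not statements about the decomposed problem of [7], which can be strictly suboptimal (Corollary 1).

Sec. II states the problem and settles existence. Sec. III gives the general decomposition, and Sec. IV treats a single visit. Sec. V proves the main result. Sec. VI specializes to quadratic sensing, and Sec. VII lists open questions.

## II. Problem Formulation

An agent moves in $\mathbb R^d$ according to $\dot s=u$, $\|u\|\le1$. A *path* is thus a 1-Lipschitz curve. There are $M\ge2$ targets. Target $i$ has a position $x_i$, rates $0<A_i<B_i$, and a continuous sensing function $p_i:\mathbb R^d\to[0,1]$ with $p_i(x_i)=1$. Its sensing region $S_i$ is the closure of $\{p_i>0\}$. We write $\rho_i=A_i/B_i$ and $\rho=\sum_i\rho_i$.

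We call $p_i$

- *quasi-concave* if its superlevel sets are convex;
- *harmonically concave* if $1/p_i$ is convex, where $1/0=\infty$;
- *concave* if $S_i$ is convex and $p_i$ is concave on $S_i$.

Each class contains the next. The first contains every nonincreasing function of the distance to $x_i$, and the second contains every log-concave sensing function. The third contains the *quadratic* model of [7],

$$p_i=\max\{0,P_i\},\qquad P_i(s)=1-\|s-x_i\|^2/r_i^2. \tag{1}$$

A visiting sequence $i_1,\dots,i_K$ is given and extended periodically. It contains every target and satisfies $i_k\ne i_{k+1}$. We write $k'$ for the largest index below $k$ with $i_{k'}=i_k$. The sequence is *simple* if $K=M$, in which case we take $i_k=k$.

A *cycle* of period $T$ is a $T$-periodic path together with times $0=t_0<\dots<t_K=T$, extended periodically. Its $k$th visit is $W_k=[t_{k-1},t_k]$, and the *dose* of this visit is $\int_{W_k}p_{i_k}(s)\,dt$. The *signal* $\pi_i(t)$ equals $p_i(s(t))$ during visits to $i$ and is zero otherwise. The uncertainty obeys $\dot R_i=A_i-B_i\pi_i$, except that $\dot R_i=0$ when $R_i=0$ and this rate is negative. The cycle is *draining* if there are $T$-periodic solutions $R_i$ such that $R_{i_k}$ has a zero in $W_k$ for every $k$.

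**Problem.** *Find a draining cycle of least period $T^*$.*

**Assumption.** *The regions $S_i$ are compact and pairwise disjoint.*

If the agent meets $S_i$ only during visits to $i$, these are the dynamics of [7]. A crossing of $S_i$ on the way between two other targets is not credited, just as in the switching problem of [7]. Crediting it could only lower $R_i$.

Cycles *converge* if their times $t_k$ converge and their paths converge locally uniformly. A draining cycle is *locally optimal* if it is not a limit of draining cycles of smaller period.

We use the standard reflection formula [14]: for $t\ge\bar t$,

$$R_i(t)=\max\Big\{R_i(\bar t)+\int_{\bar t}^t(A_i-B_i\pi_i),\ \max_{\bar t\le v\le t}\int_v^t(A_i-B_i\pi_i)\Big\}. \tag{2}$$

In particular, $R_i$ does not increase when the signal is raised, or when $A_i$ or the initial value is lowered. We refer to this as *monotonicity*. Letting $\bar t\to-\infty$ along zeros of $R_i$ recovers the uncertainty of any draining cycle:

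$$R_i(t)=\sup_{v\le t}\int_v^t(A_i-B_i\pi_i). \tag{3}$$

**Lemma 1.** *A draining cycle satisfies $\int_0^T\pi_i\ge\rho_iT$ for all $i$. Conversely, a target that is visited once per period is drained if it satisfies this inequality.*

*Proof.* For the first claim, integrate $\dot R_i\ge A_i-B_i\pi_i$ over a period. For the second, let $G(t)=\int_0^t(A_i-B_i\pi_i)$, so that $G(t+T)\le G(t)$. Then (3) is a finite periodic solution, and it vanishes where $G$ attains its minimum over $[0,T]$. This zero lies in a visit to $i$, since $R_i$ increases strictly at all other times. ∎

This is the analogue of the stability condition in [5]. Now put

$$L_0=\sum_{k=1}^K\operatorname{dist}(S_{i_{k-1}},S_{i_k})>0,\qquad L=\sum_{k=1}^K\|x_{i_k}-x_{i_{k-1}}\|.$$

**Proposition 1.** *A draining cycle exists if and only if $\rho<1$. The draining cycles with period below or equal to any given bound form a compact set. If $\rho<1$, then $T^*$ is attained and*

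$$\frac{L_0}{1-\rho}\le T^*\le\frac{L}{1-\rho}. \tag{4}$$

*Proof.* In a draining cycle $R_{i_k}$ increases throughout $W_{k-1}$, so $p_{i_k}(s)>\rho_{i_k}$ somewhere in $W_k$. Let $\alpha_k$ and $\beta_k$ be the first and last times in $W_k$ with $s\in S_{i_k}$. All signals vanish on $(\beta_{k-1},\alpha_k)$, whose length is at least $g_k=\operatorname{dist}(S_{i_{k-1}},S_{i_k})$. Lemma 1 gives $T\ge L_0+\rho T$. This proves necessity and the lower bound.

Moreover $R_{i_k}(\alpha_k)\ge A_{i_k}g_k$, so $|W_k|\ge\rho_{i_k}g_k$, and visits cannot degenerate in a limit. For bounded periods, the paths and uncertainties are uniformly bounded and uniformly Lipschitz. Compactness follows from the Arzelà–Ascoli theorem, since (2) passes to the limit.

Now let $\rho<1$. In visit $k$, travel the distance $\ell_k=\|x_{i_k}-x_{i_{k-1}}\|$ to $x_{i_k}$ and wait there for a time $w_k$, where

$$w_k=\rho_{i_k}\sum_{k'<j\le k}(\ell_j+w_j).$$

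The matrix of this linear system is nonnegative, and each of its columns sums to $\rho$. The Neumann series therefore gives a nonnegative solution, with period $L/(1-\rho)$. If only the waiting is credited, an uncertainty that vanishes at the end of visit $k'$ vanishes again at the end of visit $k$. By monotonicity the cycle is draining. ∎

For point targets and simple sequences, the period $L/(1-\rho)$ appears in [6]. Prop. 1 shows that neither the geometry nor the sensing range moves the threshold. We call the intervals $[\alpha_k,\beta_k]$ the *sensing intervals*. Their total length is at most $T-L_0$.

## III. An Exact Hierarchical Decomposition

In this section the visiting sequence is arbitrary and the $p_i$ are quasi-concave. The upper level chooses one *depth* $c_k\in(\rho_{i_k},1]$ per visit, which is a sensing level that the visit must reach. The lower level optimizes everything else.

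For each level $c\in(0,c_k]$, the lower level has an entrance time and point $(\tau_k^-(c),z_k^-(c))$ and a departure time and point $(\tau_k^+(c),z_k^+(c))$. These pairs are extended to all $k\in\mathbb Z$ by $\tau^\pm_{k+K}=\tau^\pm_k+T$ and $z^\pm_{k+K}=z^\pm_k$. We order them first by $k$. Within a visit, the entrances come first, by increasing $c$, and the departures follow, by decreasing $c$. Let $\Psi(c_1,\dots,c_K)$ be the value of

$$
\begin{aligned}
\inf_{T,\tau^\pm,z^\pm}\quad&T&&\text{(5a)}\\
\text{s.t.}\quad&\|\hat z-z\|\le\hat\tau-\tau\quad\text{whenever $(\tau,z)$ precedes $(\hat\tau,\hat z)$},&&\text{(5b)}\\
&p_{i_k}(z_k^\pm(c))\ge c,&&\text{(5c)}\\
&\int_0^{\rho_{i_k}}(\tau_k^--\tau_{k'}^+)\,dc\le\int_{\rho_{i_k}}^{c_k}(\tau_k^+-\tau_k^-)\,dc.&&\text{(5d)}
\end{aligned}
$$

By (5b) the functions $\tau_k^\pm$ are monotone and bounded, so the integrals exist. The program is convex. The hybrid dynamics, the draining condition and the periodicity of the uncertainties are all replaced by the linear inequalities (5d).

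**Theorem 1.** *Let the $p_i$ be quasi-concave and $\rho<1$. Then $T^*=\min\Psi$. Linear interpolation of any feasible point of (5) gives a draining cycle of period $T$.*

*Proof.* Given data satisfying (5b) and (5c), define the signals

$$\bar\pi_i(t)=\sum_{k:\,i_k=i}\big|\{c\in(0,c_k]:\tau_k^-(c)\le t\le\tau_k^+(c)\}\big|,$$

where $|\cdot|$ is Lebesgue measure. Fix $k$ and put $i=i_k$. Let $\bar R$ be the uncertainty under $\bar\pi_i$ that starts from zero at time $\tau_{k'}^+(\rho_i)$. We have $\bar\pi_i\le\rho_i$ from then until $\tau_k^-(\rho_i)$, and $\bar\pi_i\ge\rho_i$ from there until $\tau_k^+(\rho_i)$. By Fubini's theorem, the integrals of $|\bar\pi_i-\rho_i|$ over these two intervals are the left and right sides of (5d). Hence

$$\text{(5d) holds}\iff\bar R(\tau_k^+(\rho_i))=0. \tag{6}$$

Consider a draining cycle, and put $c_k=\max_{W_k}p_{i_k}(s)>\rho_{i_k}$. Let $\tau_k^-(c)$ and $\tau_k^+(c)$ be the first and last times in $W_k$ with $p_{i_k}(s)\ge c$, and let $z_k^\pm=s(\tau_k^\pm)$. Then (5b) and (5c) hold, and $\bar\pi_i\ge\pi_i$. By monotonicity $\bar R\le R_i$, so $\bar R$ has a zero in $W_k$. Since $\bar\pi_i<\rho_i$ on the rest of $W_k$, this zero lies in $[\tau_k^-(\rho_i),\tau_k^+(\rho_i)]$, where $\bar R$ is nonincreasing. Thus (6) gives (5d).

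Conversely, take a feasible point. By (5b), the assignment $\tau\mapsto z$ is well defined and 1-Lipschitz. Extend it continuously to the closure of its domain and linearly across the gaps, obtaining a $T$-periodic path $s$. The times belonging to consecutive visits are separated by at least the distance between their regions, and we place the $t_k$ in these gaps. The set $\{p_{i_k}\ge c\}$ is closed and convex, so it contains $s(t)$ for all $t\in[\tau_k^-(c),\tau_k^+(c)]$. Hence $\pi_i\ge\bar\pi_i$. By (6) and monotonicity, an uncertainty that vanishes at $\tau_{k'}^+(\rho_i)$ vanishes again at $\tau_k^+(\rho_i)$. The cycle is therefore draining. Prop. 1 gives attainment. ∎

## IV. Convexifying the Draining OCP

We next consider the single visit studied in [7] and drop the target index. Given $a\in S$, $b\in\mathbb R^d$ and $\check R>0$, the draining OCP is

$$\min\big\{t_f:\ s(0)=a,\ s(t_f)=b,\ R(0)=\check R,\ \min_{[0,t_f]}R=0\big\}, \tag{7}$$

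where $s$ is a path and $R$ has the signal $p(s)$. We compare it with a program in a number $\tau>0$ and a Lipschitz curve $y:[0,1]\to S$:

$$
\begin{aligned}
\min_{\tau,y}\quad&\tau+\|b-y(1)\|\\
\text{s.t.}\quad&y(0)=a,\qquad\|y'\|\le\tau,\qquad\frac{\check R}{\tau}+\int_0^1\big(A-Bp(y)\big)\,d\theta\le0.
\end{aligned}\tag{8}
$$

A feasible point *generates* the path that follows $y(t/\tau)$ until time $\tau$ and then goes straight to $b$ at unit speed.

**Theorem 2.** *Let $p$ be concave. Then (8) is convex, and its minimizers generate exactly the optimal paths of (7). The optimal value is jointly convex in $(a,b,\check R^{1/2})$. If $p$ is strictly concave on $S$, as in (1), then the optimal path is unique.*

*Proof.* Both convexity claims follow from the convexity of $(\nu,\tau)\mapsto\nu^2/\tau$. The program is feasible, because the agent can wait at the target. Since $\tau\ge\check R/B$, the Arzelà–Ascoli theorem gives a minimizer.

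Until its first zero, $R(t)=\check R+\int_0^t(A-Bp(s))$. A generated path is therefore feasible for (7), with the same cost. Conversely, let $s$ be feasible for (7) and let $\tau$ be the first zero of $R$. Then $s(\tau)\in S$. Projection onto $S$ is nonexpansive and does not decrease $p$. So the projection of $\theta\mapsto s(\tau\theta)$ is feasible for (8), with no greater cost. The two values agree.

If $s$ is optimal, it is straight and has unit speed after $\tau$. It also stays in $S$ before $\tau$, because replacing an excursion by its chord would reduce both the duration and $\int(A-Bp)$. Hence $s$ is generated by a minimizer.

Finally, let $p$ be strictly concave. Two minimizers with the same $y$ have the same $\tau$. If two minimizers have different $y$, their midpoint satisfies the last constraint strictly. By convexity, removing that constraint does not change the value, which is therefore $\|b-a\|$. Only one path from $a$ to $b$ has this duration. ∎

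## V. Optimizing the Entire Cycle

For simple sequences, the depths of Sec. III can be eliminated. To do so, we parametrize each visit by the fraction $\theta$ of its dose that has been delivered. Delivering a dose $q\,d\theta$ at the point $y$ takes time $q\,d\theta/p(y)$, while moving by $dy$ takes time $\|dy\|$. The agent does both at once. For $q>0$ and an absolutely continuous curve $y:[0,1]\to\mathbb R^d$, this suggests the cost

$$E(y;p,q)=\int_0^1\max\Big\{\|y'(\theta)\|,\ \frac{q}{p(y(\theta))}\Big\}\,d\theta. \tag{9}$$

In the next two lemmas $p$ is harmonically concave, so that $E$ is convex in $y$. The dose of a path is $\int p(s)\,dt$.

**Lemma 2.**

*(i) Suppose $E(y;p,q)<\infty$, and let $t(\theta)$ be the integral in (9) taken over $[0,\theta]$. Then $s(t(\theta))=y(\theta)$ defines a path in $S$ with duration $E(y;p,q)$ and dose at least $q$.*

*(ii) If a path $s$ has dose at least $q$, then there are times $\alpha<\beta$ and a curve $y$ from $s(\alpha)$ to $s(\beta)$ with $E(y;p,q)\le\beta-\alpha$.*

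*Proof.* (i) The function $t(\theta)$ is absolutely continuous and strictly increasing, and $\|y'\|\le t'$. So $s$ is a path. It lies in $S$ because $p(y)>0$ almost everywhere. Its dose is $\int_0^1p(y)\,t'\,d\theta\ge q$.

(ii) Put $f=p\circ s$, and let $\alpha$ and $\beta$ be the infimum and supremum of $\{f>0\}$. The function

$$\bar f(t)=\min\Big\{\max_{[\alpha,t]}f,\ \max_{[t,\beta]}f\Big\}$$

is continuous, is at least $f$, and is positive on $(\alpha,\beta)$. It agrees with $f$ at $\alpha$ and $\beta$. On each component of $\{\bar f>f\}$ it is constant, and this constant is the value of $f$ at both endpoints. Replace $s$ by its linear interpolant on every such component. The result $\bar s$ is a path with the same endpoints, and quasi-concavity gives $p(\bar s)\ge\bar f$. In particular, its dose $Q$ is at least $q$.

The function $\theta(t)=Q^{-1}\int_\alpha^tp(\bar s)$ has a continuous positive derivative on $(\alpha,\beta)$. Its inverse $t(\theta)$ is continuous and monotone on $[0,1]$ and $C^1$ on $(0,1)$, hence absolutely continuous. For $y=\bar s\circ t$ we have $\|y'\|\le t'=Q/p(y)$. The integrand of (9) is thus at most $t'$. ∎

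The next lemma adapts the transport argument behind the Borell–Brascamp–Lieb inequality to paths.

**Lemma 3.** *Let $s^0$ and $s^1$ be paths with doses at least $q$. For $\sigma\in(0,1)$ there is a path $s^\sigma$ with dose at least $q$ whose duration and endpoints are the convex combinations of those of $s^0$ and $s^1$, with weights $1-\sigma$ and $\sigma$. Moreover $s^\sigma\to s^0$ as $\sigma\to0$.*

*Proof.* Let $s^j$ have duration $\tau_j$ and dose $Q_j$, and put $F_j(t)=Q_j^{-1}\int_0^tp(s^j)$. There are nondecreasing surjections $\phi_j:[0,\tau_0+\tau_1]\to[0,\tau_j]$ with

$$\phi_0(v)+\phi_1(v)=v,\qquad F_0(\phi_0(v))=F_1(\phi_1(v))=:\theta(v).$$

This is clear if both $F_j$ increase strictly. In general, apply that case to $F_j(t)+\varepsilon t/\tau_j$ and take a subsequential limit as $\varepsilon\to0$, which exists because the $\phi_j$ are 1-Lipschitz.

Put $y_j=s^j\circ\phi_j$, and let $\phi_\sigma$ and $y_\sigma$ be the convex combinations of the $\phi_j$ and of the $y_j$. Then $\phi_\sigma$ increases strictly and $\|y_\sigma'\|\le\phi_\sigma'$. So $s^\sigma=y_\sigma\circ\phi_\sigma^{-1}$ is a path, and it has the stated duration, endpoints and limit. Almost everywhere, $p(y_j)\phi_j'=Q_j\theta'$. Where $\theta'>0$, this gives

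$$\phi_\sigma'\ge q\theta'\Big(\frac{1-\sigma}{p(y_0)}+\frac{\sigma}{p(y_1)}\Big)\ge\frac{q\theta'}{p(y_\sigma)}.$$

Hence $\int p(y_\sigma)\phi_\sigma'\ge q\int\theta'=q$. ∎

For a trial period $T>0$ and curves $y=(y_1,\dots,y_M)$, with $y_{M+1}=y_1$, define

$$J_T(y)=\sum_{i=1}^M\Big(E(y_i;p_i,\rho_iT)+\|y_{i+1}(0)-y_i(1)\|\Big),\qquad\Phi(T)=\inf_yJ_T(y). \tag{10}$$

This is a convex program with no uncertainty states and no boundary conditions. If $J_T(y)<\infty$, then $y$ *generates* a cycle: run each $y_i$ as in Lemma 2(i), and join consecutive curves by segments at unit speed. This cycle has period $J_T(y)$, and its $i$th dose is at least $\rho_iT$.

**Theorem 3.** *Let the visiting sequence be simple, the $p_i$ harmonically concave, and $\rho<1$.*

*(i) The relaxation (10) is exact: $\Phi(T^*)=T^*$, the infimum is attained, and every minimizer of $J_{T^*}$ generates an optimal draining cycle. Its uncertainties are given by (3).*

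*(ii) We have $\Phi(T)>T$ for $T<T^*$ and $\Phi(T)<T$ for $T>T^*$. Hence $T^*$ can be found by bisection on the interval (4).*

*(iii) Every locally optimal draining cycle is globally optimal.*

*Proof.* (i) Apply Lemma 2(ii) to each visit of an optimal cycle. The distance from $y_i(1)$ to $y_{i+1}(0)$ is at most the time that the cycle takes between these points. We obtain $y$ with $J_{T^*}(y)\le T^*$. Conversely, by Lemma 1, any $y$ with $J_{T^*}(y)\le T^*$ generates a draining cycle. Its period $J_{T^*}(y)$ is therefore at least $T^*$.

(ii) For $\kappa\ge1$ we have $E(y;p,\kappa q)\le\kappa E(y;p,q)$. When $J_T(y)$ is finite, the distance terms in (10) sum to at least $L_0$. Therefore

$$\Phi(\kappa T)-L_0\le\kappa\big(\Phi(T)-L_0\big). \tag{11}$$

Thus $(\Phi(T)-L_0)/T$ is nonincreasing, and $\Phi(T)/T$ is strictly decreasing. The latter equals one at $T^*$.

(iii) Let $s^0$ be a draining cycle of period $T>T^*$. Its doses are at least $\rho_iT$. By (ii), there is a cycle $s^1$ of period below $T$ whose doses are also at least $\rho_iT$. Apply Lemma 3 to each pair of corresponding visits. The resulting paths join into a cycle $s^\sigma$ with period below $T$ and doses at least $\rho_iT$. It is draining by Lemma 1, and it converges to $s^0$ as $\sigma\to0$. ∎

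If the convex hull of $S_i\cup S_{i+1}$ meets no third region for any $i$, the generated cycle has no uncredited crossings. It is then optimal for the dynamics of [7] among all trajectories with the given visiting sequence.

The convexity conjecture of [7] concerns entrance and departure points, parametrized by angles. A nonconstant periodic function is never convex, so a change of variables is needed, and (10) supplies one.

We now show that the exponent $-1$ in the hypothesis on $p_i$ is sharp, and that repeated visits cannot be allowed.

**Proposition 2.** *In each of the following classes there is a planar instance with three targets and a locally optimal cycle that is not optimal:*

*(i) the sequence is simple and every $p_i^{-\gamma}$ is convex, for any prescribed $\gamma>1$;*

*(ii) the sequence is $1,2,3,2$ and every $p_i$ is concave.*

*Proof.* We use coordinates $(x,z)$, a large number $\ell$, and the following data. In case (i), $z_1$ is chosen so that $(z+1)z^{-1/\gamma}$ is larger at $z_1$ than at $z_0$.

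| Case | $X(z)$ | $b(z)$ | $f(x,z)$ | $z_0<\bar z<z_1$ |
|---|---|---|---|---|
| (i) | $0$ | $z+1$ | $z^{-1/\gamma}$ | $\bar z=2z_0=1/(\gamma-1)$ |
| (ii) | $\ell(z-9)/4$ | $z$ | $z-\lvert x-X(z)\rvert$ | $9,\ 10,\ 12$ |

The function $\omega=\min\{z-z_0,\ z_1-z,\ b(z)-|x-X(z)|\}$ is concave. For large $\ell$, the set $Z=\{\omega\ge0\}$ lies in $\{|x|<\ell-1\}$. Put $p_2=C\min\{f,n\omega\}$ on $Z$ and $p_2=0$ elsewhere. Here $n$ is large and $C$ normalizes the maximum to one. For the outer targets put $\rho_1=\rho_3=1/(4\ell)$ and

$$p_{1,3}=\big(\min\{1-|x\pm\ell|,\ 1-\operatorname{dist}(z,[z_0,z_1])\}\big)_+.$$

These functions lie in the stated classes. A *shuttle* is a cycle that moves between $x=-\ell$ and $x=\ell$ at unit speed and constant height $z$.

*Step 1: every draining cycle has $T\ge4\ell$, with equality only for shuttles.* Suppose $\nu=T/(4\ell)\le1$, and let $\tau_3$ be the time per period spent in $\{x>\ell-1\}$. The time spent in $\{x>\ell-1+c\}$ is at most $(\tau_3-2c)_+$. Lemma 1 gives

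$$\nu\le\int_0^T\pi_3\le\int_0^1(\tau_3-2c)_+\,dc\le\tau_3^2/4.$$

So $\tau_3\ge2\sqrt\nu\ge2\nu$, and the same holds for the corresponding time $\tau_1$. The inequality $T\ge4(\ell-1)+\tau_1+\tau_3$ now forces $\nu=1$ and $\tau_1=\tau_3=2$. Equality in the display forces $x$ to reach $\ell$, and likewise $-\ell$. The cycle is therefore a shuttle.

*Step 2: which shuttles drain.* For $z\in[z_0,z_1]$, the outer targets are drained exactly when their visits contain the entire excursions into $S_1$ and $S_3$. A visit to target 2 then contains at most one crossing of $Z$. By monotonicity we may credit all of it, giving the dose $D(z)=\int p_2(x,z)\,dx$.

The signal of this crossing is unimodal and symmetric about the time $m_k$ at which $x=X(z)$. By (6), the draining condition is (5d), which here reduces to $D(z)\ge\rho_2(m_k-m_{k'})$. The differences $m_k-m_{k'}$ are $4\ell$ in case (i) and $2(\ell\pm X(z))$ in case (ii). So the shuttle drains if and only if $\rho_2\le\Lambda(z)$, where $\Lambda=D/(4\ell)$ or $\Lambda=D/(2\ell+2X)$, respectively. We put $\Lambda=0$ outside $[z_0,z_1]$.

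As $n\to\infty$, the function $\Lambda/C$ increases on $(z_0,z_1)$ to a constant multiple of $(z+1)z^{-1/\gamma}$ or $z^2/(z-5)$, respectively. Each limit decreases strictly on $[z_0,\bar z]$ and is larger near $z_1$ than at $z_0$. Hence, for large $n$,

$$\Lambda(\bar z)<\Lambda_*:=\max_{z\le\bar z}\Lambda(z)<\max_z\Lambda(z).$$

*Step 3: a local optimum.* First take $\rho_2=\Lambda_*$. The shuttle at height $\bar z$ does not drain. By Step 1 and compactness, there is an $\varepsilon>0$ such that every draining cycle of mean height $\bar z$ has period at least $4\ell+\varepsilon$. By monotonicity this remains true when $\rho_2$ is increased.

Take a shuttle of height below $\bar z$ that attains $\Lambda_*$, and slow its sensing intervals by a factor $\kappa>1$. For $\kappa$ close to one, its period is below $4\ell+\varepsilon$. Its doses grow by the factor $\kappa$, while its period and the differences $m_k-m_{k'}$ grow by smaller factors. It therefore drains for some $\rho_2\in(\Lambda_*,\max\Lambda)$, which we now fix.

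For this instance $T^*=4\ell$. Minimize the period over draining cycles of mean height at most $\bar z$. The minimum is attained, and it lies strictly between $4\ell$ and $4\ell+\varepsilon$. A minimizer thus has mean height strictly below $\bar z$. It is locally optimal but not optimal. ∎

## VI. Structure and Numerical Solution

In this section the sensing model is (1), the sequence is simple, and $\rho<1$. In any draining cycle we can move $t_i$ within $(\beta_i,\alpha_{i+1})$ so that $s(t_i)\notin S_i\cup S_{i+1}$. This lowers no signal, and we assume it has been done.

**Theorem 4.** *The optimal path is unique up to a time shift. On the $i$th visit, $t\mapsto\|s(t)-x_i\|^2$ is convex, and one of the following holds.*

*(a) The speed is one and the control is Lipschitz. The curvature is zero outside $S_i$ and equals $2\lambda h/\big(r_i^2(1-\lambda p_i(s))^2\big)$ in its interior, for constants $\lambda,h\ge0$.*

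*(b) The agent moves straight toward $x_i$, turns before reaching it, and leaves along the same ray.*

*(c) The agent moves straight to $x_i$, possibly waits, and leaves along a straight line. In this case $\rho_iT^*\ge4r_i/3$.*

*The control is continuous at the times $t_i$. In particular, it is Lipschitz on the whole cycle if all visits are of type (a).*

Cases (b) and (c) correspond to the two exceptions conjectured in [7], namely coinciding entrance and departure points, and large uncertainty.

*Proof.* Fix a visit, translate $x_i$ to the origin, and drop the index. The visit is a fastest path between its endpoints with dose at least $q=\rho_iT^*$, since a faster one would give a shorter draining cycle.

We apply the nonsmooth maximum principle for autonomous free-time problems [15, Ch. 8], with the dose as an additional state. It gives constants $\lambda_0,\lambda\ge0$ and an absolutely continuous costate $\xi$, not all zero, such that

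$$\dot\xi=\frac{2\lambda\chi}{r^2}\,s,\qquad\xi\cdot u=\|\xi\|=\lambda_0-\lambda p(s)\quad\text{a.e.} \tag{12}$$

Here $\chi(t)\in[0,1]$ equals one in the interior of $S$ and zero outside $S$. Moreover $\lambda=0$ if the dose exceeds $q$. If $\lambda_0=0$, then $\xi=0$ and $\lambda p(s)\equiv0$. Since the dose is positive, this gives $\lambda=0$, which is excluded. We may thus take $\lambda_0=1$. By (12), $s\wedge\xi$ is constant. Let $h$ be its norm.

Suppose $\xi$ never vanishes. Then $u=\xi/\|\xi\|$ is Lipschitz, and

$$\dot u=\frac{2\lambda\chi\,s^\perp}{r^2\|\xi\|},\qquad\|s^\perp\|=\frac h{\|\xi\|},$$

where $s^\perp$ is the component of $s$ orthogonal to $u$. This gives (a). Also $(\|s\|^2)''=2+2s\cdot\dot u>0$.

Suppose instead that $\xi$ vanishes somewhere. Then $h=0$ and $\lambda>0$, so the dose equals $q$. The function $m=s\cdot\xi$ satisfies

$$\dot m=\|\xi\|+2\lambda\chi\|s\|^2/r^2\ge0,$$

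and by (12) the right side vanishes only where $s=0$. Since $s$ and $\xi$ are parallel, the motion is radially inward at unit speed while $m<0$, and radially outward while $m>0$. The set $\{m=0\}$ is a single instant or an interval on which $s=0$. Hence $\|s\|^2$ is convex, and the path has the form (b) or (c). In case (c) the dose is at least $2\int_0^r(1-v^2/r^2)\,dv=4r/3$.

A corner at $t_i$ could be cut without changing any dose, so there is none.

For uniqueness, take two optimal cycles $s^0$ and $s^1$. Let $\tau_i^j$ be the length of the $i$th sensing interval of $s^j$, and put $y_i^j(\theta)=s^j(\alpha_i^j+\theta\tau_i^j)$. These curves lie in $S_i$, by the convexity just proved. Let $\tau_i$ and $y_i$ be the averages over $j$. Then

$$\int_0^1p_i(y_i)\ge\frac12\sum_j\int_0^1p_i(y_i^j)\ge\frac12\sum_j\frac{\rho_iT^*}{\tau_i^j}\ge\frac{\rho_iT^*}{\tau_i},$$

and the first inequality is strict unless $y_i^0=y_i^1$. Run each $y_i$ in time $\tau_i$, and join consecutive curves by segments at unit speed. Each piece of this cycle lasts at most the average of the corresponding durations in $s^0$ and $s^1$. The cycle is therefore draining and optimal, and each piece lasts exactly that average.

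Let $I=\{i:y_i^0=y_i^1\}$. For $i\in I$ we have $\tau_i^0=\tau_i^1$, since otherwise the faster piece could be substituted into the other cycle. For $i\notin I$, the dose of the averaged cycle exceeds $\rho_iT^*$. Then $\lambda=0$, and that visit is straight. A closed path is not straight, so $I\neq\emptyset$.

Between consecutive indices in $I$, the averaged cycle follows one segment at unit speed. The cycles $s^0$ and $s^1$ join the same two points, and the average of their durations equals the length of this segment. Both must therefore follow it at unit speed. ∎

A solution of (7) is straight after the uncertainty reaches zero. The optimal cycle may continue to bend, because sensing on the way out reduces the work left for the next visit.

**Corollary 1.** *Suppose that, for some $i$, no line meets all of $S_{i-1}$, $S_i$, $S_{i+1}$, and $\rho_iL/(1-\rho)<4r_i/3$. Then every draining cycle that traverses $S_i$ along a solution of (7) has period greater than $T^*$.*

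*Proof.* For the $i$th visit of the optimal cycle, (4) excludes case (c). Case (b), and case (a) with $\lambda h=0$, would give a line meeting all three regions. The curvature is therefore positive throughout the interior of $S_i$. But $R_i$ first vanishes at an interior point, after which a solution of (7) is straight. ∎

For example, take the parameters $A_i=1$, $B_i=20$, $r_i=3$ of [7], with three targets on an equilateral triangle of side $10$. The height of the triangle exceeds $2r_i$, and $\rho_iL/(1-\rho)<2$. So no choice of entrance and departure points makes the scheme of [7] optimal on this instance.

We finally discretize the problem. For an integer $N\ge1$, let $\mu_0=\mu_N=1/(2N)$ and $\mu_j=1/N$ otherwise. Consider the second-order cone program

$$
\begin{aligned}
\Phi_N(T)=\min_{\tau_i>0,\ z_{i,j}}\quad&\sum_{i=1}^M\big(\tau_i+\|z_{i+1,0}-z_{i,N}\|\big)\\
\text{s.t.}\quad&\|z_{i,j}-z_{i,j-1}\|\le\frac{\tau_i}N,\qquad\sum_{j=0}^N\mu_jP_i(z_{i,j})\ge\frac{\rho_iT}{\tau_i}.
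\end{aligned}\tag{13}
$$

**Theorem 5.** *Every feasible point of (13) with cost at most $T$ gives a polygonal draining cycle whose period equals that cost. Let $\Gamma=(T^*)^2/(2L_0\min_i\rho_ir_i)$. If $N^2>\Gamma$, then $\Phi_N(T)\le T$ for every*

$$T\ge\frac{T^*}{1-\Gamma/N^2}.$$

*Proof.* Traverse each edge of the $i$th polygon in time $\tau_i/N$, and join the polygons at unit speed. Since $P_i$ is concave and $p_i\ge P_i$, the $i$th dose is at least $\tau_i\sum_j\mu_jP_i(z_{i,j})\ge\rho_iT$. Lemma 1 gives the first claim.

For the second, sample each sensing interval of the optimal cycle at $N+1$ equally spaced times. The spacing $\Delta$ is at most $T^*/N$. By Thm. 4, $P_i(s(t))$ is concave and nonnegative on this interval, and its slope lies in $[-2/r_i,2/r_i]$. On each cell, the trapezoidal rule errs by at most $\Delta^2/8$ times the change in slope. It therefore underestimates the dose by at most

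$$\frac{\Delta^2}{2r_i}\le\eta\,\rho_iT^*,\qquad\eta=\frac{\Gamma L_0}{N^2T^*}<1.$$

Use the samples as nodes, and let $\tau_i$ be $\kappa=T/((1-\eta)T^*)\ge1$ times the length of the sensing interval. This point is feasible, and its cost is at most $\kappa(T^*-L_0)+L_0$. That cost is at most $T$, because

$$T-\kappa(T^*-L_0)=T\,\frac{L_0/T^*-\eta}{1-\eta}\ge\frac{TL_0}{T^*}\Big(1-\frac\Gamma{N^2}\Big)\ge L_0.\qquad∎$$

The bound (4) makes $\Gamma$ explicit in the data. For $\varepsilon\in(0,1/2)$, bisection thus produces a draining cycle of period at most $(1+\varepsilon)T^*$ from $O(\log(L/(\varepsilon L_0)))$ cone programs with $N=O(1+\sqrt{\Gamma/\varepsilon})$. This cycle is feasible for the continuous hybrid dynamics. We report no numerical experiments.

## VII. Conclusion and Future Work

We have extended the exact relaxation of a single visit to exact convex relaxations of the whole monitoring cycle. For simple sequences and harmonically concave sensing, only a bisection on the period remains, and every local optimum is global. For arbitrary sequences and quasi-concave sensing, the nonconvexity is confined to one depth per visit.

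Several questions remain. We do not know the complexity of optimizing the depths in Thm. 1. The example in Prop. 2(ii) is not radially symmetric, so it leaves open whether repeated visits can create nonglobal local optima under the quadratic model. It would also be useful to combine these relaxations with a search over visiting sequences, and to extend them to several agents.
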